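\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\E}{\mathtt{E}}
\newcommand{\HA}{\mathsf{HA}}
\newcommand{\HAi}{\mathsf{HA}^{\imath}}
\newcommand{\col}{\mathrm{col}}
\newcommand{\Dec}{\mathrm{Dec}}
\newcommand{\Rec}{\mathrm{Rec}}
\newcommand{\rk}{\mathrm{rk}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\up}{{\uparrow}}

\begin{document}
\title{The Cost of Eliminating Definite Descriptions from Formulas of Intuitionistic Arithmetic}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{The Cost of Eliminating Definite Descriptions}
\institute{}
\maketitle

\begin{abstract}
The paper determines how much longer a sentence must become when definite descriptions, governed by Lambert's axiom, are eliminated from it constructively. Formulas are built with $\bot,\land,\lor,\to,\forall,\exists$, so that $\leftrightarrow$ is an abbreviation. Over Heyting arithmetic formulated in the logic of definedness, the shortest description-free equivalent of a sentence of size $n$ has worst-case size $n^{\Theta(\log n)}$, whereas over Peano arithmetic linear size suffices. The upper bound uses no arithmetic beyond $0\neq1$. The lower bound holds for positive free logics as well. It survives the addition of symbols for all primitive recursive functions, and of excluded middle for prenex formulas with any fixed number of quantifiers. If descriptions are used to define new function symbols, the cost is at least exponential, even when descriptions and a primitive $\leftrightarrow$ are allowed in the output. Thus the classical method of writing iterated definitions and partial truth predicates in polynomial size has no counterpart in Heyting arithmetic.
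\end{abstract}

\section{Introduction}\label{sect:intro}

Since Russell, \emph{definite descriptions} (DD) have usually been introduced together with an assurance that one can do without them. In the minimal free description theory they are governed by Lambert's axiom:
\begin{align}
\forall y\big(y=\imath x\varphi\leftrightarrow\forall x(\varphi\leftrightarrow x=y)\big).\tag{\textsf{L}}\label{L}
\end{align}
In negative free logics, where a true atomic formula contains only denoting terms, (\ref{L}) allows us to unfold every description. The proof theory of this axiom is well developed, see, e.g.,~\cite{ind20,IZ21,kur26}. We ask what its elimination costs.

Indrzejczak and Zawidzki~\cite{IZ21} gave tableau calculi for (\ref{L}) over five logics: the positive and negative free logics \textsf{PFL} and \textsf{NFL}, their quasi-free variants \textsf{PQFL} and \textsf{NQFL}, and $\mathsf{NQFL}^-$, which lacks the existence predicate. The logic \textsf{NQFL} is the \emph{logic of definedness}, which originates in constructive mathematics~\cite{bee85}. They point out that DD can take over the work of functional terms and can serve to define new ones, and they call for a study of the advantages this brings. They also leave aside the intuitionistic versions of their logics. The aim of the present paper is to measure one such advantage, namely brevity. It turns out to be negligible classically and superpolynomial intuitionistically.

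Since $\leftrightarrow$ abbreviates two implications, unfolding $\imath x\varphi$ produces two copies of $\varphi$, and nested descriptions give rise to exponentially long formulas. In classical logic with $0\neq1$ this is a defect of the method only. By quantifying over the truth values $0$ and $1$ one can make a single copy do the work of both, as in the technique of Ferrante and Rackoff~\cite{FR79} and Solovay (see~\cite{avi03,pud98}). This technique relies on excluded middle. However, first-order arithmetic offers many other ways of sharing subformulas, including the coding of syntax, and a lower bound has to rule out all of them.

Let $\HA_d$ be Heyting arithmetic, with symbols for all primitive recursive functions, extended by excluded middle for prenex formulas with at most $d$ quantifiers. For every fixed $d\geq0$ we prove the following.
\begin{enumerate}
\item Over $\HA_d$, formulated in intuitionistic \textsf{NQFL}, eliminating DD from a sentence of size $n$ costs $n^{\Theta(\log n)}$ in the worst case (Theorems~\ref{thm:lower} and~\ref{thm:upper}). The lower bound concerns all provably equivalent sentences, however they are obtained, and it holds for the intuitionistic versions of all five logics.
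\item If $k$ function symbols are successively defined by descriptions of bounded size, then eliminating these symbols may cost $\Omega(2^k)$. A truth predicate for sentences of logical depth $m$ must have size $2^{\Omega(m)}$ (Theorem~\ref{thm:def}).
\end{enumerate}
In the first result it is essential that $\leftrightarrow$ is an abbreviation, as it is in~\cite{IZ21}. With a primitive $\leftrightarrow$ the unfolding is linear, so the result also gives the exact cost of eliminating that connective. The second result holds even if a primitive $\leftrightarrow$ and DD are available. Both results concern the size of formulas. We make no claim about the length of proofs of description-free theorems.

The source of the phenomenon is that a description can say `$\varphi$ or not $\varphi$' while mentioning $\varphi$ once. We show that, in suitable infinite Kripke models, each use of this device forces a description-free formula to contain one more large antecedent. A realizability interpretation then carries the argument over to arithmetic.

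Section~\ref{sect:prel} fixes the syntax and semantics. In Section~\ref{sect:tests} we construct the models, and in Section~\ref{sect:bounds} we establish the bounds. Section~\ref{sect:related} compares them with earlier work, and Section~\ref{sect:concl} lists some remaining questions. Proofs which follow standard patterns are given in the Appendix.

\section{Preliminaries}\label{sect:prel}

\subsection{Syntax}

Terms and formulas are generated by the grammars
\begin{gather*}
t::=x\mid g(t_1,\ldots,t_r)\mid\imath x\varphi,\\
\varphi::=t_1=t_2\mid\E t\mid\bot\mid\varphi\land\varphi\mid\varphi\lor\varphi\mid\varphi\to\varphi\mid\forall x\varphi\mid\exists x\varphi,
\end{gather*}
where $g$ ranges over symbols for the primitive recursive functions, including $0,1,+,\times$. The symbols $\neg,\top,\neq,\leftrightarrow$ are abbreviations. The \emph{size} $|\varphi|$ is the number of nodes in the syntax tree of $\varphi$. Logarithms are binary.

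A formula is \emph{plain} if it contains no descriptions. A \emph{$\leftrightarrow$-formula} is like a plain formula, but may use $\leftrightarrow$ as a primitive connective. An occurrence of a subformula in a plain formula is \emph{strictly positive} if it does not lie within the antecedent of any implication.

Our logic is intuitionistic \textsf{NQFL} with (\ref{L}). Thus variables denote, and a quantifier may be instantiated with $t$ provided that $\E t$. Identity and function symbols are strict, and function symbols are total. Identity is reflexive on denoting terms and obeys Leibniz's law. The theory $\HA_d$ is formulated with plain formulas in ordinary intuitionistic logic, $\E t$ being read as $t=t$. In particular, $\HA_0$ is Heyting arithmetic. By $\HAi_d$ we mean $\HA_d$ placed in our logic, with induction for all formulas. Excluded middle is still postulated only for plain prenex formulas with at most $d$ quantifiers.

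The \emph{Russellian translation} $\varphi^R$ is the $\leftrightarrow$-formula defined, together with auxiliary formulas $\delta_t(y)$, as follows, where all new variables are fresh:
\begin{align*}
\delta_x(y)&:=(y=x),&(\E t)^R&:=\exists y\,\delta_t(y),\\
\delta_{\imath x\varphi}(y)&:=\forall x(\varphi^R\leftrightarrow x=y),&(t_1=t_2)^R&:=\exists y(\delta_{t_1}(y)\land\delta_{t_2}(y)),\\
\delta_{g(\bar t)}(y)&:=\exists\bar z\big(\textstyle\bigwedge_i\delta_{t_i}(z_i)\land y=g(\bar z)\big).
\end{align*}
It commutes with the quantifiers and connectives, including a primitive $\leftrightarrow$ if one is present. The next fact is standard (cf.~\cite{sco79,TvD88}), and its proof is recalled in the Appendix.

\begin{proposition}\label{prop:russell}
We have $|\varphi^R|=O(|\varphi|)$, and $\varphi\leftrightarrow\varphi^R$ is provable in our logic. Every plain theorem of $\HAi_d$ is a theorem of $\HA_d$.
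\end{proposition}

For a theory $T$ in our logic, the \emph{elimination cost} $c_T(n)$ is the least $m$ such that each sentence of size at most $n$ is provably equivalent in $T$ to a plain sentence of size at most $m$.

\subsection{Semantics}\label{sect:sem}

\paragraph{Frames.}
A \emph{word} is a finite sequence of natural numbers. We write $\varepsilon$ for the empty word and $st$ for concatenation, and we identify a number with the corresponding one-letter word. Let $p*n$ be the term $(p+n)\times(p+n)+p+1$. It defines an injective function which omits $0$. Hence the equations $\#\varepsilon=0$ and $\#(sn)=\#s*n$ assign distinct numbers to distinct words.

A \emph{frame} is a partially ordered set of \emph{worlds} in which each world $w$ has a \emph{colour} $\col(w)$. The colour is a finite set of words, and $w\leq w'$ implies $\col(w)\subseteq\col(w')$. We put $\up w=\{w'\mid w'\geq w\}$. \emph{Propositional formulas} are built from $\bot$ and letters $Q_s$, one for each word $s$, by $\land,\lor,\to$ and countable conjunctions. We let $w\models Q_s$ iff $s\in\col(w)$, and extend $\models$ by the usual Kripke clauses. The formula $F^s$ results from $F$ by replacing each $Q_t$ with $Q_{st}$.

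\paragraph{Realizers.}
Fix $d$. We turn every frame into a model of $\HA_d$ by a Kripke-style variant of bounded modified realizability~\cite{FN06}. Types are built from $o$ by $\times$ and $\to$. We interpret $o$ as $(\mathbb N,\leq)$, a product type as the product order, and a function type as the set of all monotone maps, ordered pointwise.

For $g:\mathbb N^r\to\mathbb N$ let $g^+(\bar n)=\max\{g(\bar m)\mid\bar m\leq\bar n\}$. The \emph{witness function} of a formula $\exists y\,\psi(\bar x,y)$ maps $\bar n$ to the least $m$ such that $\psi(\bar n,m)$ is true in $\mathbb N$, and to $0$ if there is none. A \emph{program} is a simply typed $\lambda$-term with pairs and the following constants:
\begin{itemize}
\item $g^+$, where $g$ is primitive recursive or is the witness function of a plain prenex formula with at most $d$ quantifiers. These include the numerals and $\max$, so the least element $0$ and the join $\sqcup$ are definable at every type;
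\item recursors, with $\Rec\,e\,h\,0=e$ and $\Rec\,e\,h\,(n+1)=\Rec\,e\,h\,n\sqcup h\,n\,(\Rec\,e\,h\,n)$;
\item \emph{oracles} $f_0,f_1,\ldots$ of type $o\to o$.
\end{itemize}
Once the oracles are interpreted by non-decreasing functions, every program has a value which depends monotonically on its free variables.

\begin{lemma}[Independence Lemma]\label{lem:indep}
The oracles can be interpreted by non-decreasing functions so that the relation $f_i(x)\leq y$ is arithmetical in $i,x,y$, and no closed program of type $o\to o$ in which $f_i$ does not occur has a value $\geq f_i$.
\end{lemma}

The proof is a finite extension argument and can be found in the Appendix. We fix such oracles. For a world $w$ let $C_w$ be the set of values of closed programs whose oracles are among the $f_{\#s}$ with $s\in\col(w)$. It contains an element of every type, and it depends only on the colour of $w$.

Each plain formula has a type. Atoms, among which we count $\bot$, have type $o$. If $\alpha,\beta$ have types $\rho,\tau$, then $\alpha\land\beta$ and $\alpha\lor\beta$ have type $\rho\times\tau$, and $\alpha\to\beta$ has type $\rho\to\tau$. The types of $\forall x\alpha$ and $\exists x\alpha$ are $o\to\rho$ and $o\times\rho$. For a plain sentence $\varphi$ and $e\in C_w$ of its type we define $w\Vdash e:\varphi$ (`$e$ \emph{realizes} $\varphi$ at $w$'), identifying numbers with numerals:
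\begin{center}
\begin{tabular}{lcl}
$w\Vdash e:\varphi$ &\ iff\ \ & $\varphi$ is true in $\mathbb N$, for atomic $\varphi$,\\
$w\Vdash(e,e'):\alpha\land\beta$ &\ iff\ \ & $w\Vdash e:\alpha$ and $w\Vdash e':\beta$,\\
$w\Vdash(e,e'):\alpha\lor\beta$ &\ iff\ \ & $w\Vdash e:\alpha$ or $w\Vdash e':\beta$,\\
$w\Vdash e:\alpha\to\beta$ &\ iff\ \ & for all $w'\geq w$ and $e'\in C_{w'}$,\\
&& if $w'\Vdash e':\alpha$, then $w'\Vdash ee':\beta$,\\
$w\Vdash e:\forall x\alpha$ &\ iff\ \ & $w\Vdash en:\alpha[x/n]$ for all $n$,\\
$w\Vdash(m,e):\exists x\alpha$ &\ iff\ \ & $w\Vdash e:\alpha[x/n]$ for some $n\leq m$.
\end{tabular}
\end{center}
Note that a realizer of a disjunction does not indicate which disjunct holds.

Let $G(p,x,y)$ be a plain formula in the signature $0,1,+,\times$ which defines $f_p(x)\leq y$ in $\mathbb N$. Replacing $\exists$ by $\neg\forall\neg$, we may assume that it contains no $\exists$. Put
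\[\sigma(p):=\forall x\exists y\,G(p,x,y).\]
We say that a plain sentence $\varphi$ \emph{expresses} a propositional formula $F$ if, for each world $w$ of each frame and each $e\in C_w$ of the type of $\varphi$, we have $w\Vdash e:\varphi$ iff $w\models F$.

\begin{lemma}[Expression Lemma]\label{lem:expr}
\begin{enumerate}
\item If $\alpha,\beta$ express $F,F'$, then $\alpha\circ\beta$ expresses $F\circ F'$, for $\circ\in\{\land,\lor,\to\}$. If $\alpha[x/n]$ expresses $F_n$ for all $n$, then $\forall x\alpha$ expresses $\bigwedge_nF_n$.
\item A plain sentence without $\exists$ expresses $\top$ if it is true in $\mathbb N$, and $\bot$ otherwise.
\item If $\alpha$ expresses $F$, and $t$ is a closed description-free term with value $\#s$, then $\sigma(t)\to\alpha$ expresses $Q_s\to F$.
\end{enumerate}
\end{lemma}

\begin{proof}
Item 1 is read off the clauses, using for $\to$ that $C_{w'}$ has an element of every type. Item 2 follows by induction. By item 2, $e$ realizes $\sigma(t)$ iff the first component of $en$ is at least $f_{\#s}(n)$ for all $n$. If $s\in\col(w)$, then $\lambda x.(f_{\#s}x,0)$ is such an element of $C_w$. Otherwise there is none, by Lemma~\ref{lem:indep}. So $\sigma(t)$ has a realizer at $w$ iff $w\models Q_s$, which gives item 3.\qed
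\end{proof}

\begin{lemma}[Soundness Lemma]\label{lem:sound}
Every sentence provable in $\HA_d$ has a realizer at every world of every frame.
\end{lemma}

The verification is given in the Appendix.

\section{Tests}\label{sect:tests}

In this section we build pairs of worlds which short plain formulas cannot tell apart. For each plain formula $\varphi$ we define a relation $\preceq_\varphi$ on the worlds of a frame. It holds between $x$ and $y$ iff $\col(x)=\col(y)$ and the relevant one of the following conditions is met:
\begin{itemize}
\item if $\varphi$ is atomic, nothing more is required;
\item if $\varphi$ is $\alpha\land\beta$ or $\alpha\lor\beta$, then $x\preceq_\alpha y$ and $x\preceq_\beta y$;
\item if $\varphi$ is $\forall z\alpha$ or $\exists z\alpha$, then $x\preceq_\alpha y$;
\item if $\varphi$ is $\alpha\to\beta$, then for each $y'\geq y$ there is $x'\geq x$ with $y'\preceq_\alpha x'$ and $x'\preceq_\beta y'$.
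\end{itemize}
Whenever $y'\preceq_\alpha x'$ and $x'\preceq_\beta y'$, we say that $x'$ \emph{answers} $y'$ (for $\alpha\to\beta$). The relation $\preceq_\varphi$ does not depend on the terms occurring in $\varphi$. An immediate induction shows that
\begin{align}
\text{if $x\leq y$ and $\col(x)=\col(y)$, then $x\preceq_\varphi y$ for all $\varphi$.}\tag{$\star$}\label{star}
\end{align}
In particular, every world answers itself.

\begin{lemma}[Transfer Lemma]\label{lem:transfer}
Let $\varphi$ be a plain sentence. If $x\preceq_\varphi y$ and $x\Vdash e:\varphi$, then $y\Vdash e:\varphi$.
\end{lemma}

\begin{proof}
We use induction on $\varphi$, recalling that worlds of the same colour have the same set $C_w$. Only the case $\varphi=\alpha\to\beta$ is not immediate. Let $y'\geq y$ and $y'\Vdash e':\alpha$, and let $x'\geq x$ answer $y'$. By the inductive hypothesis $x'\Vdash e':\alpha$. Hence $x'\Vdash ee':\beta$, and by the inductive hypothesis again $y'\Vdash ee':\beta$.\qed
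\end{proof}

A \emph{test} is a tuple $\T=(P,u,v,F)$ such that $P$ is a frame with least world $v$, the worlds of empty colour are exactly $v$ and $u>v$, and $F$ is a propositional formula with $u\models F$ and $v\not\models F$. The test \emph{defeats} $\varphi$ if $u\preceq_\varphi v$. The initial test $\T_0$ has three worlds: $v$ and two incomparable worlds above it, namely $u$ and a world of colour $\{\varepsilon\}$. Its formula is $\neg Q_\varepsilon$.

Let $\K$ be a set of plain formulas closed under subformulas. A plain formula is
\begin{itemize}
\item \emph{$\K$-light} if each strictly positive implication in it has its antecedent in $\K$;
\item \emph{$\K$-narrow} if each strictly positive implication in it has its antecedent or its consequent in $\K$.
\end{itemize}
Members of $\K$ are $\K$-light, and $\K$-light formulas are $\K$-narrow. Both properties are inherited by strictly positive subformulas. So is the property of being defeated by a given test: if $u\preceq_{\alpha\to\beta}v$, then the answer to $v$ in $\up u$ has empty colour, so it is $u$, and $u\preceq_\beta v$. For this reason, in the inductions below only the case of an implication $\alpha\to\beta$ needs to be considered.

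\subsection{Branching}

Given $\T=(P,u,v,F)$, we define a test $B\T=(P^*,u^*,v^*,BF)$. Its frame consists of two disjoint copies $P_0,P_1$ of $P$, each upward closed, and five new worlds $a,b,c,u^*,v^*$. Writing $u_j,v_j$ for the copies of $u,v$ in $P_j$, we put
\begin{align*}
\up c&=\{c\}\cup\up u_0\cup\up u_1,&\up u^*&=\{u^*\}\cup\up a,\\
\up b&=\{b\}\cup\up c\cup P_1,&\up v^*&=P^*,\\
\up a&=\{a\}\cup\up c\cup P_0\cup P_1.
\end{align*}
Note that $b\notin\up a$. The worlds $u^*,v^*$ have empty colour, and $a,b,c$ have colour $\{\varepsilon\}$. The copy of $x$ in $P_j$ has colour $\{\varepsilon,\,j+2\}\cup\{jt\mid t\in\col(x)\}$. Finally,
\[BF:=U\to V,\quad\text{where}\quad U:=Q_2\to F^0,\quad V:=\neg Q_2\lor(Q_3\to F^1).\]

On $P_j$ the formula $F^j$ and the relations $\preceq_\varphi$ behave as $F$ and $\preceq_\varphi$ do on $P$. The formula $V$ holds at $c$ and throughout $P_0\cup P_1$, whereas $U$ fails at $a$ and $u^*$ because of $v_0$. Hence $u^*\models BF$. At $b$ the formula $U$ holds, and $V$ fails because of $u_0$ and $v_1$. Hence $v^*\not\models BF$, and $B\T$ is a test.

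\begin{lemma}[Branching Lemma]\label{lem:branch}
Let $\K$ be closed under subformulas. If $\T$ defeats all members of $\K$, then $B\T$ defeats all $\K$-narrow formulas.
\end{lemma}

\begin{proof}
Since $v$ is the least world of $P$, for each implication in $\K$ every world of $P_j$ has an answer in $\up u_j$. We prove by simultaneous induction on $\varphi$ that:
\begin{enumerate}
\item $c\preceq_\varphi b$ if $\varphi\in\K$;
\item $b\preceq_\varphi a$ if $\varphi\in\K$;
\item $a\preceq_\varphi b$ if $\varphi$ is $\K$-narrow;
\item $u^*\preceq_\varphi v^*$ if $\varphi$ is $\K$-narrow.
\end{enumerate}
Let $\varphi=\alpha\to\beta$. A world lying above both members of a pair answers itself, so we treat only the other worlds.

In (1), worlds of $P_1$ have answers in $\up u_1\subseteq\up c$. The world $b$ is answered by $c$, since $b\preceq_\alpha c$ by (\ref{star}) and $c\preceq_\beta b$ by (1).

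In (2), worlds of $P_0$ have answers in $\up u_0\subseteq\up b$. The world $a$ is answered by $b$, since $a\preceq_\alpha b$ by (3) and $b\preceq_\beta a$ by (2).

In (3), only $b$ needs an answer. If $\alpha\in\K$, then $a$ answers it, since $b\preceq_\alpha a$ by (2) and $a\preceq_\beta b$ by (3). Otherwise $\beta\in\K$, and $c$ answers it by (\ref{star}) and (1).

In (4), the world $b$ is answered as in (3). The world $v^*$ is answered by $u^*$, since $v^*\preceq_\alpha u^*$ by (\ref{star}) and $u^*\preceq_\beta v^*$ by (4).\qed
\end{proof}

\subsection{Decision}

Given $\T=(P,u,v,F)$, we now define a test $\Delta\T=(P^*,u^*,v^*,\Delta F)$. Let $X$ be the set of sequences $x=(x_n)_{n\in\mathbb N}$ of worlds of $P$ such that $x_n\in\{u,v\}$ for all but finitely many $n$. Let $X^\circ$ be a \emph{disjoint copy} of the set of those sequences in which $x_n=v$ for all but finitely many $n$. Each of $X$ and $X^\circ$ is ordered coordinatewise, and no element of one is comparable with an element of the other. In both sets
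\[\col(x)=\{\varepsilon\}\cup\{nt\mid n\in\mathbb N,\ t\in\col(x_n)\},\]
which is finite. The frame $P^*$ consists of $X$, $X^\circ$, and two worlds $u^*,v^*$ of empty colour, with
\[\up u^*=\{u^*\}\cup X^\circ\cup\{x\in X\mid x_n\geq u\text{ for all }n\},\qquad\up v^*=P^*.\]
Finally,
\[\Delta F:=Q_\varepsilon\to H\lor\neg H,\quad\text{where}\quad H:=\textstyle\bigwedge_nF^n.\]

In $X$ and in $X^\circ$ any single coordinate can be raised at will. It follows by induction on $F$ that $x\models F^n$ iff $x_n\models F$. Thus $H$ fails throughout $X^\circ$, so that $\neg H$ holds there, and $H$ holds at each $x\in X\cap\up u^*$. Hence $u^*\models\Delta F$. On the other hand, $H$ fails at $(v,v,\ldots)\in X$ and holds at the greater world $(u,u,\ldots)$. Hence $v^*\not\models\Delta F$, and $\Delta\T$ is a test.

\begin{lemma}[Decision Lemma]\label{lem:dec}
\begin{enumerate}
\item $\Delta\T$ defeats every formula defeated by $\T$.
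\item Let $\K$ be closed under subformulas. If $\T$ defeats all members of $\K$, then $\Delta\T$ defeats all $\K$-light formulas.
\end{enumerate}
\end{lemma}

\begin{proof}
Answers preserve colours, and only $u$ and $v$ have empty colour in $P$. Therefore, if we answer every coordinate of a sequence from $X$ or $X^\circ$, the resulting sequence belongs to $X$. By induction on $\varphi$ this gives:
\begin{itemize}
\item[(a)] if $x,y\in X$ and $x_n\preceq_\varphi y_n$ for all $n$, then $x\preceq_\varphi y$.
\end{itemize}
In both parts of the lemma we prove $u^*\preceq_\varphi v^*$ by induction on $\varphi$. Let $\varphi=\alpha\to\beta$. The world $v^*$ is answered by $u^*$, by (\ref{star}) and the inductive hypothesis, and worlds in $\up u^*$ answer themselves. It remains to answer an arbitrary $y\in X$.

For part 1, we have $u\preceq_\varphi v$, so each $y_n$ has an answer $x_n\geq u$. The resulting $x\in X$ lies in $\up u^*$, and it answers $y$ by (a).

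For part 2, observe first that for an implication whose antecedent $\alpha$ lies in $\K$,
\begin{align}
\text{$v$ answers both $u$ and $v$.}\tag{$\dagger$}\label{dag}
\end{align}
Indeed, $u\preceq_\alpha v$ by assumption, and the other conditions follow from (\ref{star}). Next we show, by simultaneous induction on $\psi$, that for $x\in X^\circ$ and $y\in X$:
\begin{itemize}
\item[(b)] if $\psi$ is $\K$-light and $x_n\preceq_\psi y_n$ for all $n$, then $x\preceq_\psi y$;
\item[(c)] if $\psi\in\K$ and $y_n\preceq_\psi x_n$ for all $n$, then $y\preceq_\psi x$.
\end{itemize}
Let $\psi$ be an implication. In (c), given $x'\geq x$, choose for each $x'_n$ an answer $y'_n\geq y_n$. Then $y'\in X$ answers $x'$, by (b) for the antecedent and (c) for the consequent. In (b), let $y'\geq y$. For all but finitely many $n$ we have $x_n=v$ and $y'_n\in\{u,v\}$. For these $n$ put $x'_n=v$, which answers $y'_n$ by (\ref{dag}). For the other $n$ choose any answer $x'_n\geq x_n$ to $y'_n$. Then $x'\in X^\circ$ and $x'\geq x$. It answers $y'$, by (c) for the antecedent and (b) for the consequent.

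Now return to the $\K$-light formula $\varphi=\alpha\to\beta$ and the world $y\in X$. Put $x_n=v$ if $y_n\in\{u,v\}$, and $x_n=y_n$ otherwise. By (\ref{dag}), each $x_n$ answers $y_n$. Taken as an element of $X^\circ\subseteq\up u^*$, the sequence $x$ answers $y$, by (c) for $\alpha$ and (b) for $\beta$.\qed
\end{proof}

Together the two constructions multiply the size of the defeated formulas.

\begin{lemma}[Multiplication Lemma]\label{lem:mult}
Let $h,m\geq1$. If $\T$ defeats all plain formulas of size less than $m$, then $\Delta^{h-1}B\T$ defeats all plain formulas of size less than $hm$.
\end{lemma}

\begin{proof}
Let $\K_l$ be the set of plain formulas of size less than $l$. We claim that a formula $\varphi\in\K_{l+m}$ is $\K_l$-light or $\K_m$-narrow. Otherwise $\varphi$ has strictly positive occurrences of $\alpha\to\beta$ with $|\alpha|\geq l$, and of $\alpha'\to\beta'$ with $|\alpha'|,|\beta'|\geq m$. If these occurrences coincide, then $\alpha$ and $\beta'$ are disjoint. If they differ, then $\alpha$ and $\alpha'$ are disjoint, because neither implication lies within the antecedent of the other. In both cases $|\varphi|\geq l+m$, a contradiction.

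By Lemma~\ref{lem:branch} and Lemma~\ref{lem:dec}(1), each of the tests $\Delta^{j}B\T$ defeats all $\K_m$-narrow formulas. This settles the case $h=1$. If $\Delta^{h-1}B\T$ defeats all members of $\K_{hm}$, then by Lemma~\ref{lem:dec}(2) the test $\Delta^hB\T$ defeats all $\K_{hm}$-light formulas as well. By the claim, it defeats all members of $\K_{hm+m}$.\qed
\end{proof}

\section{Lower and Upper Bounds}\label{sect:bounds}

\subsection{Lower Bound}

Descriptions enter through the following formula, in which $y,z$ are fresh and $\varphi$ occurs \emph{once}:
\[\Dec(\varphi):=\exists y\Big((y=0\lor y=1)\land0=\imath z\big((y=1\land z=0)\lor(z=y\land\varphi)\big)\Big).\]
Assume $0\neq1$. For $y=0$ the condition under $\imath z$ amounts to $z=0\land\varphi$, so by (\ref{L}) the identity is equivalent to $\varphi$. For $y=1$ the condition amounts to $z=0\lor(z=1\land\varphi)$, and the identity is equivalent to $\neg\varphi$. Thus $\Dec(\varphi)$ is provably equivalent to $\varphi\lor\neg\varphi$.

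For a formula $D(p)$ with one free variable, let $D\langle t\rangle$ be $\forall q(q=t\to D(q))$, where $q$ is fresh. We imitate the constructions of Section~\ref{sect:tests}:
\begin{align*}
D_0(p)&:=\neg\sigma(p),\\
(BD)(p)&:=\big(\sigma(p*2)\to D\langle p*0\rangle\big)\to\neg\sigma(p*2)\lor\big(\sigma(p*3)\to D\langle p*1\rangle\big),\\
(\Delta D)(p)&:=\sigma(p)\to\Dec(\forall x\,D\langle p*x\rangle).
\end{align*}
For fixed $d$ we have $|BD|=2|D|+O(1)$ and $|\Delta D|=|D|+O(1)$.

\begin{lemma}[Separation Lemma]\label{lem:sep}
Let $D$ and $\T$ be obtained from $D_0$ and $\T_0$ by the same sequence of operations $B$ and $\Delta$. If $\T$ defeats a plain sentence $\varphi$, then $\HAi_d$ does not prove $D(0)\leftrightarrow\varphi$.
\end{lemma}

\begin{proof}
Let $\T=(P,u,v,F)$. Let $\tilde D$ be the plain formula built like $D$, but with $\psi\lor\neg\psi$ in place of each $\Dec(\psi)$. It is equivalent to $D$ in $\HAi_d$. By induction on the sequence of operations, $\tilde D(\#s)$ expresses $F^s$ for every word $s$. This follows from Lemma~\ref{lem:expr}, because $\#s*n=\#(sn)$, $(F^n)^s=F^{sn}$, and $\sigma$ occurs only as the whole antecedent of an implication. In particular, $\tilde D(0)$ has a realizer at $u$ and none at $v$.

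Suppose that $\HAi_d$ proves $D(0)\leftrightarrow\varphi$. By Proposition~\ref{prop:russell}, $\HA_d$ proves $\tilde D(0)\leftrightarrow\varphi$. By the Soundness Lemma, $\varphi$ has a realizer at $u$ and none at $v$. This contradicts the Transfer Lemma.\qed
\end{proof}

\begin{theorem}[Lower Bound]\label{thm:lower}
Fix $d\geq0$. For every $k$ there is a sentence of size $O(4^k)$ such that each plain sentence equivalent to it in $\HAi_d$ has size at least $2^{k^2}$. Consequently, for every subtheory $T$ of $\HAi_d$,
\[c_T(n)\geq n^{\frac14\log n-O(1)}.\]
\end{theorem}

\begin{proof}
Let $h=2^k$. Apply the operation $\Delta^{h-1}B$ exactly $k$ times to $D_0$ and to $\T_0$, obtaining $D$ and $\T$. One application takes a formula of size $l$ to one of size $2l+O(h)$, so $|D(0)|=O(2^kh)=O(4^k)$. The test $\T_0$ vacuously defeats all formulas of size less than $1$. By Lemma~\ref{lem:mult}, $\T$ defeats all plain formulas of size less than $h^k=2^{k^2}$. By Lemma~\ref{lem:sep}, no plain sentence of such a size is equivalent to $D(0)$. For the last assertion take $k=\frac12\log n-O(1)$.\qed
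\end{proof}

\begin{remark}\label{rem:five}
The lower bound also holds when arithmetic with (\ref{L}) is based on the intuitionistic version of any of the other four logics of~\cite{IZ21}. Indeed, \textsf{NFL} and $\mathsf{NQFL}^-$ are contained in \textsf{NQFL}, the sentence $D(0)$ does not use $\E$, and \textsf{PFL} is contained in \textsf{PQFL}. For \textsf{PQFL}, reinterpret $t_1=t_2$ as $\forall y(y=t_1\leftrightarrow y=t_2)$. In our logic this relation is reflexive on all terms. It obeys Leibniz's law, since the Russellian translation of a formula depends on a term $t$ only through $\delta_t$. It agrees with identity when one of the terms denotes. Hence the reinterpretation sends theorems to theorems of $\HAi_d$ and preserves, up to equivalence, both $D(0)$ and all plain sentences.
\end{remark}

\subsection{Upper Bound}

In this subsection $\equiv$ stands for provable equivalence in ordinary intuitionistic logic with identity and the axiom $0\neq1$. We temporarily allow auxiliary predicate letters in formulas. The classical sharing technique remains available for strictly positive occurrences.

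\begin{lemma}[Merging Lemma]\label{lem:merge}
Let $N$ be a predicate letter of arity $l$ which occurs only strictly positively in a plain formula $\Phi$. Then there is a plain formula $\Phi'\equiv\Phi$, of size polynomial in $|\Phi|+l$ and with no new free variables, in which $N$ occurs exactly once and is applied to variables.
\end{lemma}

\begin{proof}
Rename the bound variables of $\Phi$ so that they differ from each other and from the free ones. All variables introduced below are fresh. A \emph{prefix} is a finite sequence of operators of the forms $\forall z(\cdot)$, $\exists z(\cdot)$, $\chi\land(\cdot)$, $\chi\to(\cdot)$, where the \emph{guards} $\chi$ do not contain $N$. By recursion we bring each strictly positive subformula to the form $\Pi N(\bar y)$, where $\Pi$ is a prefix.

A subformula $\chi$ without $N$ becomes $\chi\land\forall\bar y(\bot\to N(\bar y))$, and $N(\bar t)$ becomes $\forall\bar y(\bar y=\bar t\to N(\bar y))$. For a quantifier or an implication we prepend one operator. Suppose that $\varphi_j\equiv\Pi_jN(\bar y_j)$ for $j=0,1$. Let $\Pi'_0$ result from $\Pi_0$ by replacing each guard $\chi$ with $z=1\lor\chi$, and let $\Pi'_1$ result from $\Pi_1$ by replacing each guard $\chi$ with $z=0\lor\chi$. Put
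\[\Theta(z):=\Pi'_0\Pi'_1\forall\bar y\big((z=0\land\bar y=\bar y_0)\lor(z=1\land\bar y=\bar y_1)\to N(\bar y)\big).\]
For $z=0$ the guards of $\Pi'_0$ are equivalent to the original ones, and the final part is equivalent to $N(\bar y_0)$. The guards of $\Pi'_1$ are provable, and its quantifiers become vacuous. So $\Theta(0)\equiv\varphi_0$, and likewise $\Theta(1)\equiv\varphi_1$. Therefore
\begin{align*}
\varphi_0\land\varphi_1&\equiv\forall z\big((z=0\lor z=1)\to\Theta(z)\big),\\
\varphi_0\lor\varphi_1&\equiv\exists z\big((z=0\lor z=1)\land\Theta(z)\big).
\end{align*}
There are at most $|\Phi|$ steps. Apart from material taken once from $\Phi$, each step adds $O(l+1)$ symbols, creates $O(1)$ guards, and lengthens each existing guard by $O(1)$. The size bound follows.\qed
\end{proof}

Occurrences in antecedents cannot be merged in this way. Instead, we compute all implications along one branch of the syntax tree simultaneously, by successive approximation.

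\begin{lemma}\label{lem:iff}
For each $\leftrightarrow$-formula $\psi$ of size $n\geq2$ there is a plain formula $\psi'\equiv\psi$ of size $n^{O(\log n)}$ with no new free variables.
\end{lemma}

\begin{proof}
Let $S(n)$ be the worst-case size needed for $\leftrightarrow$-formulas of size at most $n$. Starting from $\psi$ and always passing to a largest immediate subformula, we obtain $\psi=\psi_r,\psi_{r-1},\ldots,\psi_0$, where $\psi_0$ is atomic and $r<n$. If the main connective of $\psi_i$ is binary, then its other immediate subformula, the \emph{side formula}, has size at most $n/2$. Let $\bar x$ list all variables of $\psi$. For the moment replace the side formula of each such $\psi_i$ by a new atom $Z_i(\bar x)$, written $Z_i$.

Let $J$ be the set of those $i$ for which $\psi_i$ is $\psi_{i-1}\to Z_i$ or a biconditional. Choose distinct tuples $\bar e_i\in\{0,1\}^n$ for $i\in J$, and a new predicate letter $N$. Put $\Psi_0:=\psi_0$ and
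\[\Psi_i:=\begin{cases}
N(\bar e_i,\bar x)&\text{if $\psi_i$ is $\psi_{i-1}\to Z_i$},\\
N(\bar e_i,\bar x)\land(Z_i\to\Psi_{i-1})&\text{if $\psi_i$ is a biconditional},\\
\text{$\psi_i$ with $\Psi_{i-1}$ in place of $\psi_{i-1}$}&\text{otherwise}.
\end{cases}\]
These formulas are plain, they have size polynomial in $n$, and $N$ occurs in them only strictly positively. Write $\Psi[K]$ for the result of substituting a formula $K(\bar z,\bar x)$ for $N$ in $\Psi$, with bound variables renamed where necessary. Call $K$ \emph{$j$-correct} if $K(\bar e_i,\bar x)\equiv(\psi_{i-1}\to Z_i)$ for all $i\in J$ with $i\leq j$. By induction on $i$, if $K$ is $j$-correct, then $\Psi_i[K]\equiv\psi_i$ for all $i\leq j$.

Apply Lemma~\ref{lem:merge} to $\bigwedge_{i\in J}(\bar z=\bar e_i\to\Psi_{i-1})$, call the result $\Phi'$, and put
\[\Gamma(\bar z,\bar x):=\Phi'\to\textstyle\bigwedge_{i\in J}(\bar z=\bar e_i\to Z_i).\]
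Since $0\neq1$, for $i\in J$ we have $\Gamma(\bar e_i,\bar x)\equiv(\Psi_{i-1}\to Z_i)$. So if $K$ is $j$-correct, then $\Gamma[K]$ is $(j+1)$-correct. Let $K_0:=\bot$ and $K_{j+1}:=\Gamma[K_j]$. Then $K_r$ is $r$-correct, and $\Psi_r[K_r]\equiv\psi_r$. As $N$ occurs in $\Gamma$ once and is applied to variables, $|K_{j+1}|\leq|K_j|+|\Gamma|$. Hence $|\Psi_r[K_r]|\leq n^c$ for an absolute constant $c$.

Finally, substitute for each $Z_i$ a shortest plain equivalent of the corresponding side formula, and replace superfluous free variables by $0$. The letters $Z_i$ are applied only to variables, so $S(n)\leq n^c\,S(\lfloor n/2\rfloor)$ for $n\geq2$. As $S(1)=1$, we get $S(n)\leq n^{c\log n}$.\qed
\end{proof}

\begin{theorem}[Upper Bound]\label{thm:upper}
Let $T$ be a theory in intuitionistic \textsf{NQFL} with (\ref{L}) which proves $0\neq1$. Then $c_T(n)\leq n^{O(\log n)}$. If, moreover, $T$ is a subtheory of $\HAi_d$ for some $d$, then
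\[c_T(n)=n^{\Theta(\log n)},\]
and the cost of eliminating $\leftrightarrow$ from closed $\leftrightarrow$-formulas over $T$ is also $n^{\Theta(\log n)}$.
\end{theorem}

\begin{proof}
The upper bounds follow from Proposition~\ref{prop:russell} and Lemma~\ref{lem:iff}. The lower bounds are witnessed by the sentences of Theorem~\ref{thm:lower} and by their Russellian translations, respectively.\qed
\end{proof}

Thus no bounded amount of excluded middle lowers the cost. The full schema does, and so does Kuroda's schema $\forall x\neg\neg\varphi\to\neg\neg\forall x\varphi$. The following is a direct application of the classical technique, and we prove it in the Appendix for comparison.

\begin{proposition}\label{prop:classical}
Let $T$ extend $\HAi_0$. If $T$ contains full excluded middle, then $c_T(n)=O(n)$. If $T$ contains Kuroda's schema, then $c_T(n)=O(n^2)$.
\end{proposition}

\subsection{Descriptions as Definitions}

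Descriptions are often used to introduce new partial function symbols. Consider the definitions
\[g_0(p):=\imath y\big(y=0\land D_0(p)\big),\qquad g_{i+1}(p):=\imath y\big(y=0\land(BA_i)(p)\big),\]
where $A_i(p)$ is the atom $\E g_i(p)$. Their size is bounded independently of $i$. By (\ref{L}), the sentence $\E g_k(0)$ is equivalent to $(B^kD_0)(0)$. Below, the \emph{logical depth} of a formula is the maximal nesting of connectives and quantifiers in it.

\begin{theorem}[Definitions]\label{thm:def}
Fix $d\geq0$. The following bounds hold even for formulas which contain descriptions and a primitive $\leftrightarrow$.
\begin{enumerate}
\item Every sentence without the symbols $g_i$ which is equivalent to $(B^kD_0)(0)$ in $\HAi_d$ has size $\Omega(2^k)$.
\item Suppose that $\HAi_d$ proves $\mathrm{Tr}(\ulcorner\varphi\urcorner)\leftrightarrow\varphi$ for all plain sentences $\varphi$ of logical depth at most $m$ in the signature $0,1,+,\times$. Then the formula $\mathrm{Tr}(x)$ has size $2^{\Omega(m)}$.
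\end{enumerate}
\end{theorem}

\begin{proof}
Define the \emph{rank} of a $\leftrightarrow$-formula as follows. Atoms have rank $0$, quantifiers do not change the rank, and for $\land$ and $\lor$ we take the maximum. Both $\alpha\to\beta$ and $\alpha\leftrightarrow\beta$ have rank
\[\max\{\rk\,\alpha,\ \rk\,\beta,\ 1+\min\{\rk\,\alpha,\rk\,\beta\}\}.\]
By induction, $|\psi|\geq2^{\rk\,\psi}$. Neither unfolding $\leftrightarrow$ nor substituting a numeral for a variable changes the rank.

The plain formulas of rank less than $k$ form a set $\K$ closed under subformulas, and every plain formula of rank at most $k$ is $\K$-narrow. By Lemma~\ref{lem:branch} and induction on $k$, the test $B^k\T_0$ defeats all plain formulas of rank less than $k$. By Lemma~\ref{lem:sep}, every closed $\leftrightarrow$-formula equivalent to $(B^kD_0)(0)$ has rank at least $k$.

If $\varphi$ is as in item 1, then $|\varphi^R|\geq2^k$, and so $|\varphi|=\Omega(2^k)$. The sentence $(B^kD_0)(0)$ is plain, is written in the signature $0,1,+,\times$, and has logical depth $O(k+1)$. Hence in item 2 the formula $\mathrm{Tr}^R$ has rank $\Omega(m)$, which gives the bound.\qed
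\end{proof}

\section{Related Work}\label{sect:related}

Eliminability of descriptions in intuitionistic logic is well known~\cite{sco79,TvD88}. Termination of Russell's procedure under arbitrary choices of scope was studied by Grabmayer, Leo, van Oostrom and Visser~\cite{GLOV11}. The calculi of Indrzejczak~\cite{ind20}, Indrzejczak and Zawidzki~\cite{IZ21}, and K\"urbis~\cite{kur26} treat descriptions directly, without unfolding them. We know of no earlier superpolynomial lower bound on the size of all description-free equivalents of an intuitionistic sentence, and of no earlier subexponential upper bound.

In classical logic with $0\neq1$, iterated definitions and partial truth predicates can be written in polynomial size. This is due to Ferrante and Rackoff~\cite{FR79} and Solovay. See Pudl\'ak~\cite{pud98} for an exposition and Daoud and Pakhomov~\cite{DP26} for a recent application. Avigad~\cite{avi03} used the method to eliminate definitions from classical proofs. Lemma~\ref{lem:merge} and Proposition~\ref{prop:classical} are adaptations of it. The formulas $B^kD_0$ arise by iterating one fixed scheme, so Theorem~\ref{thm:def} shows that the classical theorem on iterated definitions is false for Heyting arithmetic.

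The closest lower bounds concern propositional languages. Je\v{r}\'abek~\cite[Example~B.11]{jer17} observes that the Rieger--Nishimura formulas exponentially separate intuitionistic formulas from circuits. Berkholz, Kuske and Schwarz~\cite{BKS25} proved that eliminating $\leftrightarrow$ is exponential in the modal logics \textsf{K} and \textsf{T}, and Pfau~\cite{pfa26} extended this to reflexive transitive structures. These bounds do not apply to first-order formulas, in which quantifiers can share subformulas. By Lemma~\ref{lem:iff}, such sharing makes the exponential bound for $\leftrightarrow$ fail in our setting. Hierarchies of formulas in Heyting arithmetic based on the depth of nesting were studied by Leivant~\cite{lei81} and Burr~\cite{bur00}. The rank used above is a different measure, a form of the Strahler number, and formulas of rank $1$ can already be nested arbitrarily deeply.

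Several of our tools are variants of known ones. The relations $\preceq_\varphi$ are asimulations in the sense of Olkhovikov~\cite{olk13}, indexed by the shape of a formula in the spirit of formula-size games~\cite{AI03}. The count in Lemma~\ref{lem:mult} was suggested by the quasi-polynomial lower bound for universal trees~\cite{CDFJLP19}. The realizability clauses follow Ferreira and Nunes~\cite{FN06}. Attaching oracles to the nodes of a frame goes back to Goodman~\cite{goo78}, and van Oosten~\cite{oos91} used this idea to reproduce logical countermodels within arithmetic. We need the bounded form of realizability because worlds with the same oracles must be able to verify different disjuncts.

\section{Conclusions}\label{sect:concl}

In classical arithmetic descriptions save at most a constant factor. In Heyting arithmetic, with $\leftrightarrow$ as an abbreviation, removing them costs $n^{\Theta(\log n)}$, and no supply of primitive recursive function symbols makes up for their absence. Removing symbols defined by descriptions costs at least exponentially much. This gives a quantitative reason for a constructive calculus or proof assistant to handle descriptions directly, rather than translate them into equivalent plain formulas. The following problems are not settled here:
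\begin{enumerate}
\item determining the constant in the exponent of $n^{\Theta(\log n)}$;
\item determining the elimination cost in intuitionistic logic without two distinct objects, where our lower bound applies but our upper bound does not;
\item deciding whether a primitive $\leftrightarrow$ can be replaced by descriptions at polynomial cost over Heyting arithmetic.
\end{enumerate}

\appendix
\section{Omitted proofs}

\subsection*{Proof of Proposition~\ref{prop:russell}}

Each subterm and subformula is translated once, which gives the size bound. A simultaneous induction, using strictness and (\ref{L}), shows that $\delta_t(y)\leftrightarrow y=t$ and $\varphi^R\leftrightarrow\varphi$ are provable. For plain $\varphi$ the latter is provable in ordinary intuitionistic logic. It therefore suffices to check that the translation sends theorems of $\HAi_d$ to theorems of $\HA_d$.

By induction on $t$, ordinary intuitionistic logic proves $\delta_t(y)\to\forall z(\delta_t(z)\leftrightarrow z=y)$. The formula $\varphi[x/t]^R$ arises from $\varphi^R$ by replacing subformulas $\delta_x(z)$ with $\delta_t(z)$. Hence
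\[\delta_t(y)\to\big(\varphi[x/t]^R\leftrightarrow\varphi^R[x/y]\big)\]
is provable. This yields the translations of the quantifier axioms and of Leibniz's law. The translations of reflexivity, strictness, totality, and (\ref{L}) follow from the definition of $\delta_t$. The propositional axioms, the rules of inference, and the induction schema are preserved, because the translation commutes with connectives and quantifiers. The remaining axioms are plain.\qed

\subsection*{Proof of Lemma~\ref{lem:indep}}

The constants $g^+$ are uniformly computable from the $d$-th Turing jump $\emptyset^{(d)}$. Programs can be regarded as terms of G\"odel's system $T$ with additional constants for number-theoretic functions. By normalization~\cite{tai67}, under any interpretation of the oracles a closed program of type $o$ reduces to a numeral. The reduction rules preserve values. So the value is found by a computation relative to $\emptyset^{(d)}$ which makes finitely many queries, and only to oracles occurring in the program.

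Enumerate the pairs $(\pi,i)$, where $\pi$ is a closed program of type $o\to o$ without $f_i$. At each stage we have a finite non-decreasing initial segment of every $f_j$, and almost all these segments are empty. Suppose that stage $l$ treats $(\pi,i)$, and let $x$ be the first argument at which $f_i$ is undefined. Provisionally continue each oracle of $\pi$ by repeating its last value, or by $0$ if it has none, and compute $\pi x$. Make these continuations permanent up to the largest argument queried. Choose $f_i(x)$ greater than $\pi x$ and than the earlier values of $f_i$. Finally, extend the segments of $f_0,\ldots,f_l$ in the same way to length at least $l$.

The resulting functions are total, non-decreasing, and uniformly computable from $\emptyset^{(d)}$. Hence $f_i(x)\leq y$ is arithmetical. The computation made at each stage remains valid, so $\pi x<f_i(x)$ for the chosen $x$.\qed

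\subsection*{Proof of Lemma~\ref{lem:sound}}

Two properties follow by induction on formulas. Realizers \emph{persist}: if $w\Vdash e:\varphi$ and $w\leq w'$, then $w'\Vdash e:\varphi$. They are also \emph{upward closed}: if $w\Vdash e:\varphi$ and $e\leq e'\in C_w$, then $w\Vdash e':\varphi$.

To each natural deduction derivation of $\varphi$ from assumptions $\bar\gamma$, with free variables $\bar x$, we assign an oracle-free program $\pi(\bar x,\bar y)$ with the following property. At every world $w$ and for all $\bar n$, if $\bar e$ realize $\bar\gamma(\bar n)$, then $\pi(\bar n,\bar e)$ realizes $\varphi(\bar n)$. We write $(\pi)_1,(\pi)_2$ for projections.
\begin{itemize}
\item The rules for $\land$ and $\to$, and $\forall$-introduction, are interpreted by pairing, projection, abstraction, and application. Persistence is used for $\to$-introduction. For $\bot$-elimination we take $0$, as $\bot$ has no realizers.
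\item A term $t$ defines a primitive recursive function of $\bar x$. For $\forall$-elimination with $t$ we take $\pi(t^+\bar x)$, which is correct by monotonicity and upward closure. For $\exists$-introduction we take $(t^+\bar x,\pi)$.
\item For $\lor$-introduction we take $(\pi,0)$ or $(0,\pi)$. For $\lor$-elimination, let $\pi$ belong to the major premise and $\rho_1[y],\rho_2[y]$ to the minor ones. We take $\rho_1[(\pi)_1]\sqcup\rho_2[(\pi)_2]$. One of the two joined elements realizes the conclusion, and hence so does the join.
\item For $\exists$-elimination, let $\pi$ belong to the major premise and $\rho[x,y]$ to the minor one. We take $\rho[(\pi)_1,(\pi)_2]$. It lies above $\rho[n,(\pi)_2]$ for all $n\leq(\pi)_1$, and one of these realizes the conclusion.
\end{itemize}

It remains to realize the axioms. The identity axioms for atoms and the arithmetical axioms other than induction and excluded middle are true sentences without $\exists$. By Lemma~\ref{lem:expr}(2) they are realized by $0$. If $e$ realizes $\varphi(0)$ and $h$ realizes $\forall x(\varphi(x)\to\varphi(x+1))$, then $\Rec\,e\,h\,n$ realizes $\varphi(n)$, by induction on $n$ and upward closure. This takes care of the induction schema.

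Finally, let $\varphi(\bar x)$ be prenex with at most $d$ quantifiers. We claim that its false instances have no realizers, and that there is an oracle-free program $\pi_\varphi$ such that $\pi_\varphi\bar n$ realizes each true instance $\varphi(\bar n)$ at every world. For quantifier-free formulas this is Lemma~\ref{lem:expr}(2). The assertion about false instances clearly passes through both quantifiers. For $\forall y\psi$ take $\lambda\bar x\lambda y.\pi_\psi\bar xy$. For $\exists y\psi$, with witness function $g$, take $\lambda\bar x.(g^+\bar x,\pi_\psi\bar x(g^+\bar x))$. This proves the claim, and so $(\pi_\varphi\bar n,0)$ realizes $\varphi(\bar n)\lor\neg\varphi(\bar n)$ for all $\bar n$.\qed

\subsection*{Proof of Proposition~\ref{prop:classical}}

For a $\leftrightarrow$-formula $\psi$ we define a plain formula $W_\psi(z)$ of size $O(|\psi|)$ such that, classically and assuming $0\neq1$, $W_\psi(0)$ is equivalent to $\psi$ and $W_\psi(1)$ to $\neg\psi$. For an atom take $(z=0\land\psi)\lor(z=1\land\neg\psi)$. For a binary connective $\circ$, whose truth table is described by a fixed formula $M_\circ$, and for the quantifiers, put
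\begin{align*}
W_{\alpha\circ\beta}(z)&:=\exists z_1\exists z_2\big(M_\circ(z,z_1,z_2)\land W_\alpha(z_1)\land W_\beta(z_2)\big),\\
W_{\forall x\alpha}(z)&:=\exists x'\forall x\big((z=1\to x=x')\to W_\alpha(z)\big),\\
W_{\exists x\alpha}(z)&:=\exists x'\forall x\big((z=0\to x=x')\to W_\alpha(z)\big).
\end{align*}
With full excluded middle, $W_{\varphi^R}(0)$ is a plain equivalent of $\varphi$ of linear size.

With Kuroda's schema, the double negation of every classical theorem is provable. Hence $\neg\psi$ is equivalent to $\neg W_\psi(0)$. Since identity is decidable in arithmetic, $\forall x(\psi\leftrightarrow x=y)$ is equivalent to
\[\exists x(x=y\land\psi)\land\forall x\big(x\neq y\to\neg W_\psi(0)\big).\]
Apply this to the biconditionals of $\varphi^R$, working from the outside in. Only one copy of $\psi$ remains to be processed, so each of the at most $|\varphi|$ descriptions contributes $O(|\varphi|)$ symbols.\qed

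\end{document}
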